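# An Exponentially Convergent Monotone Integration Scheme for Mean–CVaR Optimization with Optimal Fourier Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a strictly monotone integration scheme for multi-period mean–CVaR control of $d$ components whose log-increments are known through their characteristic function (CF). Suppose that the CF decays like $\exp(-c|\eta|^\beta)$ and that gross returns have finite means. Then the error with $N$ nodes per decision time is $O(\exp(-cN^{\beta/(\beta+1)}))$. This bound holds for the optimal value of the problem on the unbounded domain and for the performance of the computed policy. It strengthens a theorem of Dang and Zhou, which gives convergence to a localized two-dimensional problem under an assumption on the outcome of kernel training. For a fixed horizon, accuracy $\varepsilon$ costs polylogarithmically many arithmetic operations and $O(\log^{d(1+1/\beta)}(1/\varepsilon))$ evaluations of the CF. We prove that no deterministic algorithm can lower the order of the latter count, even for one period.

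## 1 Introduction

Retirement saving and other sequential allocation problems require a balance between expected reward and protection against bad outcomes. The mean–CVaR criterion is a standard way to express it. The threshold representation of conditional value-at-risk (CVaR) [16] splits the problem into a Bellman recursion and a scalar outer search [14].

The value functions in this recursion are not smooth, which is why monotone discretizations are preferred [1]. For models specified by a CF, Forsyth and Labahn [9] obtain monotonicity up to a tolerance. Zhang and Dang [20] obtain it exactly for certain jump–diffusions.

The closest work to ours is that of Dang and Zhou [5], who fit a nonnegative Gaussian mixture to a two-dimensional CF. Their main result [5, Theorem 6.6] states that the computed values converge to the value of a *localized* problem, and that the computed thresholds accumulate at its maximizers. Their supporting estimate is $O(h)$, with about $h^{-2}$ nodes and more than $h^{-2}$ CF samples. The result assumes that training reaches a prescribed accuracy as $h\to0$. This is a real restriction. Mixtures with means and variances in a fixed bounded set lie under one Gaussian envelope, so they cannot converge to a density with exponential tails, such as Kou's.

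Other methods with guarantees include neural policies [4], weighted meshes [3], and approximation schemes for convex dynamic programs [10]. The cost bounds in [3, 10] are polynomial in $1/\varepsilon$. Exponential rates are known for barrier and Bermudan options on one asset [7, 8]. There the kink is a single barrier or exercise point, and the discretizations are not monotone. We know of no such rate for a monotone scheme with continuous controls.

This paper gives a strictly monotone scheme with error $O(\exp(-cN^{\beta/(\beta+1)}))$, where $N$ is the number of nodes per date and $\beta$ is the decay exponent of the CF (Theorem 6.5). The limit is the original, unlocalized problem. No training assumption is needed, the number $d$ of components is arbitrary but fixed, and the computed policy satisfies the same bound. For the two-dimensional Kou model, accuracy $\varepsilon$ needs $O(\log^{3/2}(1/\varepsilon))$ nodes and $O(\log^3(1/\varepsilon))$ CF values.

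Our second contribution consists of two lower bounds. The number of CF evaluations is of optimal order in the worst case (Theorem 7.1). Monotone schemes whose nodes do not depend on the threshold, including that of [5], can approximate the outer objective only at an algebraic rate (Proposition 7.2).

Several tools come from earlier work. The gamma-function representation of our kernel is a variant of the formulas of Hurd and Zhou [11]. Cutting an algebraic function at zeros of its derivatives, and grading the pieces geometrically, are ideas from Yomdin's smooth parametrizations [19]. Polynomial surrogates for maximization and integration appear in [12, 13], and the thinning of positive quadrature rules is classical [6].

Our nodes are adapted to the solution, and monotonicity refers to the recursion on those nodes. Their construction uses quantifier elimination and has polynomial cost of high degree. The results concern convergence and complexity, and we report no experiments.

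## 2 Modelling

There are $d\ge2$ components and $M\ge1$ periods. In period $m$, component $i$ is multiplied by $R_m^i=e^{\xi_m^i}$. The vectors $\xi_0,\dots,\xi_{M-1}$ are independent copies of a vector $\xi$ with CF $G(\eta)=\mathbb E e^{\mathrm i\eta\cdot\xi}$. Write $R=(e^{\xi^i})_i$ and $\mathbf 1=(1,\dots,1)$. Exponentials and logarithms of vectors are taken componentwise.

**Assumption 2.1 (Increment law).**

- **(H1)** $|G(\eta)|\le C_0e^{-c_0|\eta|^\beta}$ on $\mathbb R^d$, where $c_0>0$ and $\beta\in(0,2]$.
- **(H2)** $\mu_i:=\mathbb ER^i\le\bar\mu<\infty$ for every $i$.
- **(H3)** $G(-\mathrm iz)=\mathbb Ee^{z\cdot\xi}$ can be evaluated whenever $\operatorname{Re}z_i\ge0$ and $\sum_i\operatorname{Re}z_i\le1$.

Conditions (H1) and (H2) follow from (A4) and (A5) of [5]. Condition (H3) uses the closed form of the CF at complex arguments, as the boundary conditions of [5] do. By (H1), $\xi$ has a continuous density $g$.

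**Constants and cost.** The constants $C,c>0$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on $d,\beta,C_0,c_0,\bar\mu$, on the parameters $\alpha,\gamma$ below, and on an upper bound for $W_0,f,q_m$ below. They do not depend on $M$ or on the accuracy. Primed constants may depend on the whole problem instance.

Real arithmetic, comparisons, and evaluations of elementary functions, the gamma function and $G$ have unit cost.

## 3 Mean–CVaR optimization

### 3.1 Intervention map

Let $W_m\ge0$ be the aggregate level just before the deterministic input $q_m\ge0$, and assume $W_0+q_0>0$. An action is a point $u$ of the probability simplex $\mathcal Z\subset\mathbb R^d$. Given a floor $f\ge0$, the holdings and the dynamics are
$$
a_m(W,u)_i=\max\{u_i(W+q_m),f\},\qquad W_{m+1}=a_m(W_m,u_m)\cdot R_m .
$$
The problem of [5], before localization, has $d=2$ and $f>0$. The floor is introduced there to permit logarithmic coordinates. We also allow $f=0$.

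### 3.2 Formulation

Fix $\alpha\in(0,1)$ and $\gamma>0$. For an adapted policy $\mathcal U$ and a threshold $w\ge0$, put
$$
\Phi(W,w)=W+\gamma w-\tfrac\gamma\alpha(w-W)^+,\qquad \mathcal J(\mathcal U,w)=\mathbb E_{\mathcal U}\Phi(W_M,w).
$$
The outer objective and the optimal value are
$$
F(w)=\sup_{\mathcal U}\mathcal J(\mathcal U,w),\qquad \mathcal V=\sup_{w\ge0}F(w).
$$
Dynamic programming gives $F(w)=V_0(W_0)$, where
$$
V_M=\Phi(\cdot,w),\qquad V_m(W)=\max_{u\in\mathcal Z}\mathbb EV_{m+1}(a_m(W,u)\cdot R).
$$
An optimal Markov policy exists by continuity and compactness.

We remove the linear growth of $V_m$. Choose $i_*$ maximizing $\mu_i$, let $A_m=\mu_{i_*}^{M-m}$, and set
$$
U_m(W)=V_m(W)-A_mW,\qquad r_m(W,a)=A_{m+1}\,\mu\cdot a-A_mW,
$$
$$
\Psi_m(W,a)=r_m(W,a)+\mathbb EU_{m+1}(a\cdot R).
$$
Then
$$
U_m(W)=\max_{u\in\mathcal Z}\Psi_m(W,a_m(W,u)).\tag{3.1}
$$

**Lemma 3.1 (A priori bounds).** There are explicit numbers $1\le\bar w\le B=e^{O(M)}$ with the following properties.

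1. Every policy satisfies $\mathbb E(1+W_m)\le B$. The function $F$ is $\gamma/\alpha$-Lipschitz, and $\mathcal V>F(0)>F(w)$ for $w\ge\bar w$.
2. For $w\in\mathcal W:=[0,\bar w]$, we have $|U_m|\le B$ and $0\le\max_ur_m(W,a_m(W,u))\le B$.
3. The functions $U_m,r_m,\Psi_m$ are $B$-Lipschitz in the $\ell_1$ norm, and $r_m,\Psi_m$ are nondecreasing in each $a_i$.

**Lemma 3.2 (Concavity without a floor).** If $f=0$, then $F$ is concave. If also $g>0$ everywhere, then $F$ has a unique maximizer $w^*$, and $F(w)\le\mathcal V-c'(w-w^*)^2$ on $\mathcal W$ for some $c'>0$.

Both lemmas are proved in Appendix A. For the first assertion of Lemma 3.2 in continuous time, see [14].

## 4 Transition kernel approximation

We use one integer refinement parameter $L\ge C_*M$, where $C_*$ is a sufficiently large constant. Put
$$
\delta=e^{-L},\qquad I=[-L,L],\qquad \mathcal X=[-4L,4L]^d.
$$

### 4.1 The kernel of the aggregate level

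For a nonempty set $S\subset\{1,\dots,d\}$, regard $\mathbb C^S$ as a coordinate subspace of $\mathbb C^d$. Let $\theta_S\in\mathbb R^S$ have all entries equal to $1/(2|S|)$. Define
$$
h_S(z)=\frac{\prod_{i\in S}\Gamma(-z_i)}{\Gamma(-\sum_{i\in S}z_i)}\,G(-\mathrm iz),\qquad
\kappa_S(t)=\frac1{(2\pi)^{|S|}}\int_{\mathbb R^S}h_S(\theta_S+\mathrm i\eta)e^{\mathrm i\eta\cdot t}\,d\eta .
$$

**Lemma 4.1 (Kernel representation).** We have
$$
|h_S(\theta_S+\mathrm i\eta)|\le Ce^{-c|\eta|^\beta},\qquad |\kappa_S(t)|\le Ce^{-|t|_1/(4d)}.
$$
For $x\in\mathbb R^d$, the variable $\log(e^x\cdot R)$ has density
$$
k(x,y)=\sum_{S\ne\emptyset}e^{\theta_S\cdot t_S}\kappa_S(t_S),\qquad t_S=(x_i-y)_{i\in S}.\tag{4.1}
$$
In particular, $k(x,y)\le C(|e^x|_1e^{-y})^{1/2}$.

Appendix B contains the proof.

### 4.2 A positive kernel of low rank

Let $\Delta\eta=2\pi/(KL)$ and $\Lambda=(KL)^{1/\beta}$, where $K$ is a large constant. Define $\widetilde k$ by (4.1), with each integral $\kappa_S$ replaced by its trapezoidal sum over the points $\eta\in\Delta\eta\,\mathbb Z^S$ with $|\eta|_\infty\le\Lambda$. By conjugate symmetry, $\widetilde k$ is real. Set
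$$
\widehat k=(1-3\delta)(\widetilde k+2\delta^2).
$$
This uses $O(L^{d(1+1/\beta)})$ values of $G$.

Each term depends on $y$ only through $e^{-y/2-\mathrm iy\mathbf 1\cdot\eta}$, and $\mathbf 1\cdot\eta\in\Delta\eta\,\mathbb Z$. Hence
$$
\widehat k(x,y)=\sum_{\ell=1}^{N_0}b_\ell(x)\psi_\ell(y),\qquad N_0=O(L^{1+1/\beta}).\tag{4.2}
$$
The functions $\psi_\ell$ are $1$, $e^{-y/2}\cos(j\Delta\eta\,y)$ and $e^{-y/2}\sin(j\Delta\eta\,y)$, with $0\le j\Delta\eta\le d\Lambda$.

**Corollary 4.2 (Positivity and accuracy).** For $x\in\mathcal X$, the function $\widehat k(x,\cdot)$ is positive on $I$, and
$$
\int_I\widehat k(x,y)\,dy\le1-2\delta,\qquad \int_I|\widehat k-k|(x,y)\,dy\le4\delta .
$$

*Proof.* Here $|t_S|_\infty\le5L$. By Poisson summation, the untruncated trapezoidal sum equals $\sum_{j\in\mathbb Z^S}\kappa_S(t_S+KLj)$. By Lemma 4.1, the terms with $j\ne0$ contribute at most $Ce^{5L/4-KL/(4d)}$, and truncation contributes at most $Ce^{-cKL}$. Also $e^{\theta_S\cdot t_S}\le e^{5L/2}$.

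For large $K$ it follows that $|\widetilde k-k|\le\delta^2$ on $\mathcal X\times I$. The assertions follow from $k\ge0$, $\int k\,dy=1$ and $6L\delta\le1$. ∎

For a bounded Borel function $\phi$ on $I$, define
$$
\mathcal K\phi(x)=\phi(-L)+\int_I\widehat k(x,y)\bigl(\phi(y)-\phi(-L)\bigr)\,dy .
$$
For $x\in\mathcal X$, this is the average of $\phi$ under a probability measure. Mass that leaves $I$ is placed at $-L$. Accordingly, let $\lambda(W)=\log W$ if $W\in[\delta,1/\delta]$, and $\lambda(W)=-L$ otherwise.

## 5 Numerical methods

### 5.1 Discretization

**Controls.** For $v=(\tau,\sigma)\in\mathcal C:=I^d\times\{0,1\}^d$ and $y\in I$, put
$$
u_i(\tau)=\frac{e^{\tau_i}}{\sum_je^{\tau_j}},\qquad
\widehat a_m(y,v)_i=\begin{cases}u_i(\tau)(e^y+q_m),&\sigma_i=1,\\ \max\{f,\delta\},&\sigma_i=0.\end{cases}
$$
The switch $\sigma$ replaces the kink of the floor by finitely many analytic branches. Write
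$$
x_m(y,v)=\log\widehat a_m(y,v)\in\mathcal X,\qquad \widehat r_m(y,v)=r_m(e^y,\widehat a_m(y,v)).
$$

**Polynomial surrogates.** Let $\nu=L^2$ and $n=\lceil L^{4+1/\beta}\rceil$. Call a quantity *negligible* if it is at most $e^{O(L)}2^{-\nu}$. For large $C_*$, each such quantity below is at most $\delta^2$. By *interpolant* we mean the tensor Chebyshev interpolant of degree $n$ in each variable.

**Lemma 5.1 (Interpolation).** For each $\sigma$, the functions $e^y$, $\psi_\ell(y)$, $\widehat r_m$ and $b_\ell\circ x_m$ are bounded by $e^{O(L)}$ for $(y,\tau)\in I^{1+d}$. Each is within $2^{-\nu}$ of its interpolant.

*Proof.* Each $b_\ell$ is a combination of a constant and exponentials $e^{(\theta_S+\mathrm i\eta)\cdot x}$ with $|\eta|_\infty\le\Lambda$. The moduli of the coefficients sum to $O(1)$. This gives the bound for $b_\ell\circ x_m$, and the other bounds are immediate.

The Bernstein ellipse of $I$ with parameter $1+1/L$ lies in $\{|\operatorname{Re}|\le2L,\ |\operatorname{Im}|\le1\}$. On the product of these ellipses, $e^y+q_m$ and $\sum_je^{\tau_j}$ have argument in $[-1,1]$ and modulus between $e^{-O(L)}$ and $e^{O(L)}$. So $x_m$ is holomorphic there, with real parts $O(L)$ and imaginary parts of modulus at most $3$.

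All four functions are therefore holomorphic and bounded by $e^{O(L+\Lambda)}$ on this product. The Bernstein-ellipse estimate [18, Theorem 8.2], applied one variable at a time, bounds the error by $L^{O(1)}e^{O(L+\Lambda)}(1+1/L)^{-n}\le2^{-\nu}$. ∎

**Semialgebraic functions.** Call a set *tame* if it is given by a prenex first-order formula over the reals with $O(1)$ variables and $L^{O(1)}$ polynomial sign conditions of degree $L^{O(1)}$. Call a function tame if its graph is tame. We use the following result; see [15] and [2, Chapters 13–14].

> **(QE)** From such a formula, $L^{O(1)}$ arithmetic operations and comparisons produce an equivalent quantifier-free formula of length and degree $L^{O(1)}$. They decide its truth if it has no free variables. The sign vectors realized by $L^{O(1)}$ such polynomials can be listed at the same cost.

**Lemma 5.2 (Positive quadrature).** Let $\phi$ be tame on $I$, with $|\phi|\le e^L$. In $L^{O(1)}$ operations one can compute nodes $y_1,\dots,y_N\in I$ and weights $\omega_j>0$, with $N\le2N_0$ and $\sum_j\omega_j\le2L$, that have the following property. Set
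$$
y_0=-L,\qquad p_j(x)=\omega_j\widehat k(x,y_j)\quad(j\ge1),\qquad p_0(x)=1-\sum_{j\ge1}p_j(x).
$$
Then, for every $x\in\mathcal X$, all $p_j(x)$ are positive and
$$
\Bigl|\sum_{j=0}^Np_j(x)\phi(y_j)-\mathcal K\phi(x)\Bigr|\le4\delta .
$$

The proof is in Appendix C. The bound on $N$ does not depend on how many kinks $\phi$ has.

### 5.2 Numerical scheme

Fix $w\in\mathcal W$. Working backward, we construct a surrogate $\phi_m$, nodes $y_j^m$ and values $\widehat U_j^m$. For $m\ge1$, the nodes and the weights $p_j^m$ come from Lemma 5.2 applied to $\phi_m$. For $m=0$, the only node is $y_0^0=\lambda(W_0)$.

**Terminal condition.** Let $\widetilde e(y)$ be the interpolant of $e^y$. Set
$$
\phi_M(y)=\gamma w-\tfrac\gamma\alpha(w-\widetilde e(y))^+,\qquad \widehat U_j^M=U_M(e^{y_j^M}).
$$

**Propagation.** For $m<M$, define
$$
Q_m(y,v)=\widehat r_m(y,v)+\sum_jp_j^{m+1}(x_m(y,v))\,\widehat U_j^{m+1}.\tag{5.1}
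$$
Let $\widetilde Q_m$ be its interpolant in $(y,\tau)$, formed separately for each $\sigma$. Put
$$
\phi_m(y)=\max_{v\in\mathcal C}\widetilde Q_m(y,v).
$$
This function is tame. The size of its formula does not depend on $m$, because the degree is always $n$.

**Intervention.** Given $y\in I$, compute a control $v_m(y)$ as follows. For each $\sigma$, halve the box $I^d$ a total of $\nu$ times along each axis. At each step use (QE) to keep the first half that contains a maximizer of $\widetilde Q_m(y,\cdot,\sigma)$. Then take the best of the $2^d$ final centres.

Markov's inequality for derivatives of polynomials shows that the loss is negligible, so
$$
\widetilde Q_m(y,v_m(y))\ge\phi_m(y)-\delta.\tag{5.2}
$$
With the finite control set $\mathcal C_m=\{v_m(y_j^m)\}_j$, set
$$
\widehat U_j^m=\max_{v\in\mathcal C_m}Q_m(y_j^m,v).\tag{5.3}
$$

**Output.** The computed outer objective is $F_L(w)=A_0W_0+\widehat U_0^0$. The computed policy $\widehat{\mathcal U}_w$ is the following Borel feedback. If $W_m\le e^L$, it uses $u(\tau)$, where $(\tau,\sigma)=v_m(\lambda(W_m))$. Otherwise it uses the vertex $i_*$ of $\mathcal Z$.

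## 6 Convergence analysis

For fixed $w\in\mathcal W$, we compare the scheme with the operator
$$
\mathcal T_m\phi(y)=\max_{v\in\mathcal C}\bigl\{\widehat r_m(y,v)+\mathcal K\phi(x_m(y,v))\bigr\}.
$$

### 6.1 Stability

**Lemma 6.1 (Stability and localization).** Let $\phi_M,\dots,\phi_{m_0}$ be any bounded Borel functions on $I$ such that
$$
|\phi_M(y)-U_M(e^y)|\le\delta,\qquad |\phi_m-\mathcal T_m\phi_{m+1}|\le7\delta\quad(m_0\le m<M).\tag{6.1}
$$
Then, for $m\ge m_0$, we have $|\phi_m|\le e^{O(M)}\le e^L$ and
$$
|\phi_m(\lambda(W))-U_m(W)|\le e^{O(M)}\delta(1+W)\qquad(W\ge0).\tag{6.2}
$$
For $m_0\le m<M$, $y\in I$ and $v\in\mathcal C$, we also have
$$
\bigl|\widehat r_m(y,v)+\mathcal K\phi_{m+1}(x_m(y,v))-\Psi_m(e^y,\widehat a_m(y,v))\bigr|\le e^{O(M)}\delta(1+e^y).\tag{6.3}
$$

*Proof.* Let $W=e^y$ with $y\in I$. Every $v=(\tau,\sigma)$ satisfies
$$
\widehat a_m(y,v)\le a_m(W,u(\tau))+\delta\mathbf 1.\tag{6.4}
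$$
Conversely, given $u\in\mathcal Z$, take $\tau_i=\log\max\{u_i,\delta\}$, and take $\sigma_i=1$ exactly when $u_i(W+q_m)\ge f$. Then $|\widehat a_m(y,v)-a_m(W,u)|_1\le C\delta(1+W)$. By Lemma 3.1(3), for $\Theta\in\{r_m,\Psi_m\}$,
$$
\Bigl|\max_v\Theta(W,\widehat a_m(y,v))-\max_u\Theta(W,a_m(W,u))\Bigr|\le CB\delta(1+W).\tag{6.5}
$$

First take $\Theta=r_m$. Since $\delta(1+W)\le2$ and $\mathcal K$ is an average, $\sup|\phi_m|\le\sup|\phi_{m+1}|+CB$. Hence $|\phi_m|$ and $|U_m|$ are at most $B_1:=C(M+1)B$.

Let $\epsilon_m=\sup_{y\in I}|\phi_m(y)-U_m(e^y)|/(1+e^y)$. For every $W'\ge0$,
$$
|\phi_m(\lambda(W'))-U_m(W')|\le2(\epsilon_m+B_1\delta)(1+W').\tag{6.6}
$$
For $W'<\delta$, this follows from the Lipschitz bound on $U_m$. For $W'>1/\delta$, the left side is at most $2B_1\le2B_1\delta W'$. In between, it follows from the definition of $\epsilon_m$.

Corollary 4.2 gives
$$
|\mathcal K\phi_{m+1}(x)-\mathbb E\phi_{m+1}(\lambda(e^x\cdot R))|\le8B_1\delta\qquad(x\in\mathcal X).
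$$
Also $\mathbb E(1+\widehat a_m\cdot R)\le C(1+W)$. By (6.6), the left side of (6.3) is therefore at most $C(\epsilon_{m+1}+B_1\delta)(1+W)$.

Maximize over $v$, and use (3.1), (6.1), and (6.5) with $\Theta=\Psi_m$. This gives $\epsilon_m\le C(\epsilon_{m+1}+B_1\delta)$. Since $\epsilon_M\le\delta$, we obtain $\epsilon_m\le e^{O(M)}\delta$, and both estimates follow. ∎

### 6.2 Consistency

**Lemma 6.2 (Consistency).** The scheme is well defined, and its surrogates satisfy (6.1) with $m_0=0$. Moreover, on $I\times\mathcal C$,
$$
\bigl|\widetilde Q_m(y,v)-\widehat r_m(y,v)-\mathcal K\phi_{m+1}(x_m(y,v))\bigr|\le7\delta.\tag{6.7}
$$

*Proof.* We use backward induction and also prove $|\widehat U_j^m-\phi_m(y_j^m)|\le2\delta$. The case $m=M$ follows from Lemma 5.1.

Suppose the claims hold down to $m+1$. Lemma 6.1 gives $|\phi_{m+1}|\le e^L$, so Lemma 5.2 applies. The weights in (5.1) form a probability vector, whence
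$$
|Q_m-\widehat r_m-(\mathcal K\phi_{m+1})\circ x_m|\le2\delta+4\delta.
$$
By (4.2) and $\sum_j\omega_j\le2L$, the function $Q_m$ is a combination of $1$, $\widehat r_m$ and the $b_\ell\circ x_m$, with coefficients bounded by $e^{O(L)}$. Lemma 5.1 gives $|\widetilde Q_m-Q_m|\le\delta$. This proves (6.7), and maximizing over $v$ gives (6.1).

Finally, (5.2) and (5.3) give $\phi_m(y_j^m)-2\delta\le\widehat U_j^m\le\phi_m(y_j^m)+\delta$. ∎

### 6.3 Monotonicity and convergence

**Lemma 6.3 (Monotonicity).** On the constructed nodes and control sets, the map $\widehat U^{m+1}\mapsto\widehat U^m$ defined by (5.1) and (5.3) preserves the componentwise order and is nonexpansive in $\ell_\infty$.

*Proof.* By Lemma 5.2, the weights are positive and sum to one. Maximization preserves both properties. ∎

**Lemma 6.4 (Outer search).** One can compute $\widehat w\in\mathcal W$ with $F(\widehat w)\ge\mathcal V-Le^{O(M)}\delta$, using no further values of $G$. The cost is $L^{O(1)}$ if $f=0$, and $L^{O(M)}$ if $f>0$.

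Appendix D contains the proof. Combining the lemmas gives the main result.

**Theorem 6.5 (Exponential convergence of the full scheme).** Let Assumption 2.1 hold and let $f\ge0$. For every integer $L\ge C_*M$, the following statements hold with $\varepsilon=e^{-L/2}$.

1. **Size.** The scheme is monotone, with positive weights. It has $O(L^{1+1/\beta})$ nodes and controls per date, and uses $O(L^{d(1+1/\beta)})$ values of $G$ in total.
2. **Values.**
$$
\sup_{w\in\mathcal W}|F_L(w)-F(w)|\le\varepsilon,\qquad |F_L(\widehat w)-\mathcal V|\le\varepsilon .
$$
3. **Policy.** In the original model, $\mathcal J(\widehat{\mathcal U}_{\widehat w},\widehat w)\ge\mathcal V-\varepsilon$. In particular, the mean–CVaR objective of the computed policy is within $\varepsilon$ of the optimum.
4. **Threshold.** We have $F(\widehat w)\ge\mathcal V-\varepsilon$, so every accumulation point of $\widehat w$ as $L\to\infty$ maximizes $F$. If $f=0$ and $g>0$, then $|\widehat w-w^*|\le C'\sqrt\varepsilon$.
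5. **Cost.** Solving for one threshold, including the construction of all nodes, costs $L^{O(1)}$ operations. So does each evaluation of the policy. The full problem costs $L^{O(1)}$ if $f=0$, and $L^{O(M)}$ if $f>0$.

Thus the error with $N$ nodes per date is at most $\exp(-cN^{\beta/(\beta+1)})$. The total work is polynomial in $\log(1/\varepsilon)$ for each fixed horizon. Without a floor, it is polynomial jointly in $M$ and $\log(1/\varepsilon)$.

*Proof.* Statements 1 and 5 follow from Section 4.2, the construction in Section 5.2, and Lemmas 5.2, 6.3 and 6.4, since $M\le L$.

Lemma 6.2 and (6.2) give $|F_L(w)-F(w)|\le e^{O(M)}\delta$. For large $C_*$, every bound of the form $Le^{O(M)}\delta$ in this proof is at most $\varepsilon$. Together with Lemma 6.4, this proves statement 2.

For statement 3, let $\widehat u_m$ be the computed feedback. Define its one-step loss by
$$
D_m(W)=U_m(W)-\Psi_m(W,a_m(W,\widehat u_m(W))).
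$$
We claim that $D_m(W)\le e^{O(M)}\delta(1+W)$ for all $W\ge0$.

- If $W=e^y$ with $y\in I$, apply (6.3), (6.7), (5.2) and (6.2) in turn. They give $\Psi_m(W,\widehat a_m(y,v_m(y)))\ge U_m(W)-e^{O(M)}\delta(1+W)$. By (6.4) and Lemma 3.1(3), passing to the actual holdings loses at most $dB\delta$.
- If $W<\delta$, the action is the one used at $W=\delta$. The claim follows from the Lipschitz bounds.
- If $W>1/\delta$, the chosen vertex gives $r_m\ge0$. Hence $D_m(W)\le2B\le2B\delta W$.

Telescoping along the controlled process gives
$$
F(w)-\mathcal J(\widehat{\mathcal U}_w,w)=\sum_{m=0}^{M-1}\mathbb ED_m(W_m)\le e^{O(M)}\delta .
$$
Statement 3 now follows from Lemma 6.4. Statement 4 follows from statement 3, the continuity of $F$, and Lemma 3.2. ∎

## 7 Lower bounds

The first lower bound applies to all deterministic algorithms, whether or not they are monotone.

**Theorem 7.1 (Optimality of the Fourier sampling).** Let $M=1$, and fix $d,\beta,\alpha,\gamma,f,W_0,q_0$. Let $\mathcal G$ be the class of laws satisfying (H1) and (H2) with $C_0=\bar\mu=4$ and $c_0=1$. Suppose that a deterministic algorithm accesses the law only through $P\ge1$ adaptively chosen values allowed by (H3). Then, for some law in $\mathcal G$, its error in $\mathcal V$ is at least
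$$
\exp\bigl(-C'P^{\beta/(d(\beta+1))}\bigr),
$$
where $C'$ depends only on the fixed parameters.

The constants in Theorem 6.5(1)–(2) are uniform over $\mathcal G$. Hence the number of CF values necessary and sufficient for accuracy $\varepsilon$ on this class is
$$
\Theta\bigl(\log^{d(1+1/\beta)}(1/\varepsilon)\bigr).
$$

The second lower bound explains why our nodes depend on the threshold.

**Proposition 7.2 (Fixed nodes give algebraic rates).** Fix any problem from Section 3. Suppose that $\widetilde F(w)$ is computed from $N\ge1$ terminal values $\Phi(W^{(j)},w)$ by taking maxima, forming nonnegative linear combinations, and adding constants. Suppose that the nodes and these operations do not depend on $w$. Then
$$
\sup_{w\in\mathcal W}|\widetilde F(w)-F(w)|\ge c'N^{-2},
$$
where $c'>0$ depends only on the problem.

The inner recursion of [5] has this form for every choice of domain, control grid and trained kernel. Appendices E and F contain the proofs.

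## 8 Conclusion

Exact monotonicity is compatible with stretched-exponential convergence in mean–CVaR control. Under Fourier decay and finite mean returns, the scheme approximates the unlocalized value and produces a nearly optimal policy with polylogarithmic work. Its number of CF evaluations has the optimal worst-case order.

We do not claim that the number of nodes is optimal. Other open questions are a lower bound for each fixed $M\ge2$, an outer search polynomial in $M$ when $f>0$, and a practical replacement for quantifier elimination.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Since $|a_m(W,u)|_1\le W+q_m+df$, we have $\mathbb E(1+W_{m+1})\le C\,\mathbb E(1+W_m)$. Thus $\mathbb E(1+W_m)\le B_0=e^{O(M)}$. The Lipschitz bound for $F$ is inherited from $\Phi$.

As in [5, Appendix A], the inequality $(w-W)^+\ge w-W$ gives
$$
F(w)\le F(0)+\tfrac\gamma\alpha\bigl(F(0)-(1-\alpha)w\bigr).
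$$
So we may take $\bar w=B_0/(1-\alpha)$. Under a policy optimal for $w=0$, we have $W_M>0$ almost surely. The right derivative of its objective at $w=0$ is therefore $\gamma>0$, and $\mathcal V>F(0)$.

Every action gives $r_m\le A_m(q_m+df)$, and the vertex $i_*$ gives $r_m\ge0$. Since $|U_M|\le\gamma\bar w/\alpha$, statement 2 follows from (3.1).

By backward induction, $V_m$ is nondecreasing with Lipschitz constant $(1+\gamma/\alpha)A_m$. Since $\Psi_m(W,a)=\mathbb EV_{m+1}(a\cdot R)-A_mW$, statement 3 follows. ∎

**Proof of Lemma 3.2.** For $j=1,2$, let $a_m^j$ and $W_m^j$ be optimal holdings and levels for the threshold $w_j$, driven by the same returns. When $f=0$, the constraints on holdings are linear, so the average of the two strategies is admissible. With $Z_j=w_j-W_M^j$, this gives
$$
F\Bigl(\frac{w_1+w_2}2\Bigr)-\frac{F(w_1)+F(w_2)}2\ge\frac\gamma{2\alpha}\,\mathbb E\bigl[\min(|Z_1|,|Z_2|);\ Z_1Z_2<0\bigr].\tag{A.1}
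$$
Hence $F$ is concave.

Now let $g>0$, and let $w^*$ be any maximizer. By Lemma 3.1, $w^*>0$. Take $w_1,w_2\in[w^*/2,\bar w]$, and put $\Delta_m=a_m^1/w_1-a_m^2/w_2$. Then
$$
|\mathbf 1\cdot\Delta_0|\ge c'|w_1-w_2|,\qquad \mathbf 1\cdot\Delta_{m+1}=\Delta_m\cdot R_m+q_{m+1}(w_1^{-1}-w_2^{-1}).
$$
Let $\mathcal E_m$ be the event that $R_0,\dots,R_{m-1}\in[1,2]^d$. The density of $R$ is bounded below on this cube. Therefore $\mathbb E[(\Delta\cdot R+t)^2;\,R\in[1,2]^d]\ge c'|\Delta|^2$ for all fixed $\Delta$ and $t$. Induction yields
$$
\mathbb E[|\Delta_{M-1}|^2;\mathcal E_{M-1}]\ge c'(w_1-w_2)^2 .
$$

Condition on the past, on the event $\mathcal E_{M-1}$. Write $R_{M-1}=\rho\vartheta$ with $\rho>0$ and $\vartheta\in\mathcal Z$, and restrict to $\vartheta_i\ge1/(2d)$. The numbers $s_j=a_{M-1}^j\cdot\vartheta/w_j$ lie in a fixed compact subset of $(0,\infty)$, and $Z_j=w_j(1-\rho s_j)$.

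For $\rho$ in the middle third between $1/s_1$ and $1/s_2$, the $Z_j$ have opposite signs and moduli at least $c'|s_1-s_2|$. The density of $(\rho,\vartheta)$ is bounded below there. So the conditional expectation in (A.1) is at least
$$
c'\int(\Delta_{M-1}\cdot\vartheta)^2\,d\vartheta\ge c'|\Delta_{M-1}|^2 .
$$
Thus the left side of (A.1) is at least $c'(w_1-w_2)^2$.

Taking $w_1=w^*$ proves quadratic growth on $[w^*/2,\bar w]$. It extends to $[0,w^*/2]$ because $F$ is nondecreasing there. Uniqueness follows. ∎

## Appendix B. Proof of Lemma 4.1

**Decay of the shifted CF.** Let $\theta\ge0$ with $|\theta|_1\le3/4$, and put $\theta'=4\theta/3$. Consider
$$
\varphi(s)=e^{s^2}\,\mathbb E\exp\bigl((\mathrm i\eta+s\theta')\cdot\xi\bigr),\qquad0\le\operatorname{Re}s\le1.
$$
By (H2) and convexity of the exponential, $\varphi$ is continuous and bounded by $C$ on this strip, and holomorphic inside it.

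On $s=\mathrm it$, either $|t|\ge|\eta|/2$ or $|\eta+t\theta'|\ge|\eta|/2$. Since $\beta\le2$, (H1) gives $|\varphi(\mathrm it)|\le Ce^{-c|\eta|^\beta}$ in both cases. The three-lines theorem at $s=3/4$ yields
$$
|G(\eta-\mathrm i\theta)|\le Ce^{-c|\eta|^\beta}.
$$

**Bounds for $h_S$ and $\kappa_S$.** Let $z\in\mathbb C^S$ satisfy $|\operatorname{Re}z-\theta_S|_\infty\le1/(4d)$, and put $\eta=\operatorname{Im}z$. Then each $\operatorname{Re}z_i\ge1/(4d)$, and $\sum_i\operatorname{Re}z_i\in[1/4,3/4]$.

Stirling's formula and $|\sum_i\eta_i|\le\sum_i|\eta_i|$ bound the gamma quotient in $h_S$ by $C(1+|\eta|)^{3/2}$. Hence $|h_S(z)|\le Ce^{-c|\eta|^\beta}$ throughout this tube, where $h_S$ is holomorphic. Shifting $\operatorname{Re}z_i$ by $-\operatorname{sign}(t_i)/(4d)$ proves the bound for $\kappa_S$.

**The density.** We use the Cahen–Mellin formula
$$
e^{-t}-1=\frac1{2\pi}\int_{\mathbb R}\Gamma(-\theta-\mathrm i\omega)\,t^{\theta+\mathrm i\omega}\,d\omega\qquad(t>0,\ 0<\theta<1).\tag{B.1}
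$$
Let $W'=e^x\cdot R$ and $\zeta=\frac12+\mathrm i\omega$. For $s\in\mathbb R$, (B.1) gives
$$
\mathbb E\bigl[e^{-e^sW'}-1\bigr]=\frac1{2\pi}\int\Gamma(-\zeta)e^{s\zeta}\,\mathbb E[(W')^\zeta]\,d\omega.\tag{B.2}
$$
On the other hand,
$$
e^{-e^sW'}-1=\sum_{S\ne\emptyset}\prod_{i\in S}\bigl(e^{-e^{s+x_i}R^i}-1\bigr).
$$
Apply (B.1) to each factor with $\theta=1/(2|S|)$, and take expectations. Fubini's theorem applies by (H2) and the exponential decay of $\Gamma$.

The left side of (B.2) then equals $\int\Gamma(-\zeta)e^{s\zeta}\,\mathfrak m(d\omega)$. Here $\mathfrak m$ is the sum over $S$ of the images, under $\eta\mapsto\mathbf 1\cdot\eta$, of the finite complex measures
$$
(2\pi)^{-|S|}h_S(\theta_S+\mathrm i\eta)\,e^{(\theta_S+\mathrm i\eta)\cdot x}\,d\eta .
$$
Since $\Gamma(-\zeta)\ne0$, uniqueness of Fourier transforms gives $\mathfrak m(d\omega)=(2\pi)^{-1}\mathbb E[(W')^\zeta]\,d\omega$.

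The finite measure $e^{y/2}\,\mathbb P(\log W'\in dy)$ therefore has an integrable Fourier transform. Inversion gives $k(x,y)=\int e^{-\zeta y}\,\mathfrak m(d\omega)$, which is (4.1). The last assertion follows from $e^{\theta_S\cdot x}\le|e^x|_1^{1/2}$. ∎

## Appendix C. Proof of Lemma 5.2

The first auxiliary lemma includes a parameter, which is needed in Appendix D.

**Lemma C.1 (Breakpoints).** Let $\phi(y,w)$ be tame on a product $J\times J'$ of compact intervals, where $J'$ may be a point. In $L^{O(1)}$ operations one can compute a tame set $E\subset J\times J'$ with the following properties. Each fibre $E_w$ has $L^{O(1)}$ points and contains the endpoints of $J$. Between consecutive points of $E_w$, the function $\phi(\cdot,w)$ is analytic and its $\nu$-th derivative is monotone.

*Proof.* Describe the graph $s=\phi(y,w)$ without quantifiers. Close the family of polynomials in this description under $\partial_s$. For each member $H$, let $\mathcal D=H_s\partial_y-H_y\partial_s$ and define
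$$
T_1=-H_y,\qquad T_{j+1}=H_s\,\mathcal DT_j-(2j-1)T_j\,\mathcal DH_s .
$$
Along a branch $s(y)$ of $H=0$ on which $H_s\ne0$, induction gives $s^{(j)}=T_j/H_s^{2j-1}$. Also $\deg T_j\le2j\deg H$. Add all the polynomials $T_{\nu+1}$ to the family.

Let $E_w$ consist of the endpoints of $J$, the discontinuities of $\phi(\cdot,w)$, and the points where the sign vector of the family along the graph is not locally constant in $y$. This is a first-order condition in $O(1)$ variables, so $E$ is tame.

A semialgebraic function of one variable is piecewise continuous, and these signs are piecewise constant. So $E_w$ is finite. Each of its points is then a root of a polynomial in the quantifier-free description of $E$ that is not identically zero in $y$. Hence $|E_w|=L^{O(1)}$.

Take a point of the graph over a gap of $E_w$. The graph meets each vertical line once, so some defining polynomial vanishes at this point without vanishing identically in $s$. One of its $s$-derivatives $H$, possibly of order zero, satisfies $H=0$ and $H_s\ne0$ there. These signs persist throughout the gap.

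By continuity and the implicit function theorem, $\phi(\cdot,w)$ is analytic on the gap. Its derivative of order $\nu+1$ is $T_{\nu+1}/H_s^{2\nu+1}$, which has constant sign. ∎

**Lemma C.2 (Graded intervals).** Let $E\subset J$ be finite and tame, and let it contain the endpoints of $J$. In $L^{O(1)}$ operations one can compute nonoverlapping closed intervals that cover all but a fraction $2^{-\nu}$ of $J$ and have the following property. Suppose that $|\phi|\le b$, and that $\phi$ is smooth with monotone $\nu$-th derivative on every gap of $E$. Then on each interval, $\phi$ is within $b2^{-\nu}$ of a polynomial of degree less than $\nu$.

*Proof.* Bisect $J$ repeatedly. Accept an interval when its distance from $E$ is at least six times its length, which (QE) can test. At each level at most $14|E|$ intervals are rejected and bisected again. After $\nu+O(\log|E|)$ levels, the rejected intervals have total length at most $2^{-\nu}|J|$.

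Let $y$ be at distance $\rho>0$ from $E$. By monotonicity, $|\phi^{(\nu)}|\ge|\phi^{(\nu)}(y)|$ on one side of $y$ within its gap. Take a $\nu$-th difference on that side, with step $h<\rho/\nu$. Its modulus is at least $h^\nu|\phi^{(\nu)}(y)|$ and at most $2^\nu b$. Hence
$$
|\phi^{(\nu)}(y)|\le b(2\nu/\rho)^\nu .
$$
On an accepted interval, the Taylor remainder about the midpoint is therefore at most $b(\nu/6)^\nu/\nu!\le b(e/6)^\nu\le b2^{-\nu}$. ∎

**Proof of Lemma 5.2.** Apply Lemmas C.1 and C.2 to $\phi$. On each interval, use Fejér's first quadrature rule with $n+\nu$ nodes. This rule has explicit positive weights and is exact for degrees less than $n+\nu$. The composite rule has $L^{O(1)}$ nodes and total weight at most $2L$.

By (4.2) and Lemma 5.1, $\widehat k(x,\cdot)$ is bounded by $e^{O(L)}$ and differs negligibly from a polynomial of degree $n$, uniformly for $x\in\mathcal X$. The composite rule thus integrates both $\widehat k(x,\cdot)$ and $\widehat k(x,\cdot)\phi$ over $I$ with negligible error, including the contribution of the uncovered set. Each error is at most $\delta^2$.

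Corollary 4.2 now gives $p_0\ge\delta$. Since $|\phi(-L)|\le e^L$, the error in $\mathcal K\phi$ is at most $2\delta$.

It remains to thin the rule. By bisection and (QE), compute numbers $s_j$ with $|s_j-\phi(y_j)|\le\delta$. Consider the $2N_0$ moments
$$
\sum_j\omega_j\psi_\ell(y_j),\qquad \sum_j\omega_j\psi_\ell(y_j)s_j .
$$
While more than $2N_0$ weights are positive, Gaussian elimination gives a nonzero change of these weights that preserves all the moments. Move in that direction, or its opposite, until a weight vanishes, and delete its node. This is the usual proof of Carathéodory's theorem, and it costs $L^{O(1)}$ operations.

The total weight is preserved because $1$ is among the $\psi_\ell$. By (4.2), so are $p_0(x)$ and $\sum_{j\ge1}p_j(x)s_j$, for every $x$. Replacing $\phi(y_j)$ by $s_j$ before thinning, and reversing this afterwards, adds at most $2\delta$ to the error. ∎

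## Appendix D. Proof of Lemma 6.4

**The case $f=0$.** By Lemmas 6.1 and 6.2, $|F_L-F|\le\epsilon=e^{O(M)}\delta$ on $\mathcal W$. Use ternary search: evaluate $F_L$ at the trisection points $w_1<w_2$ of the current interval, and discard the outer third next to the smaller value.

Suppose that $F_L(w_1)\le F_L(w_2)$, the other case being symmetric. For a discarded point $w$, concavity gives
$$
F(w)\le F(w_1)+\frac{w_1-w}{w_2-w_1}\bigl(F(w_1)-F(w_2)\bigr)\le F(w_2)+4\epsilon .
$$
So each step lowers the maximum of $F$ over the current interval by at most $4\epsilon$. After $O(L)$ steps the interval has length at most $\delta$, and its midpoint serves as $\widehat w$.

**The case $f>0$.** Concavity is no longer available, so we carry $w$ through the recursion.

*Claim.* Let $\chi(y,w)$ be tame on $I\times J'$ and bounded by $e^{O(L)}$. In $L^{O(1)}$ operations one can compute nonoverlapping closed intervals covering all but a negligible fraction of $J'$. On each of them one can compute a polynomial of degree less than $\nu$ that differs negligibly from $\int_I\chi(y,w)\,dy$.

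First consider a tame function of $w$ alone, bounded by $e^{O(L)}$. Lemmas C.1 and C.2 supply the intervals. On each, interpolate at $\nu$ Chebyshev points, using values computed by bisection to within $2^{-\nu}$. The Lebesgue constant is at most $\nu$, so the error is negligible.

For general $\chi$, take $E$ from Lemma C.1, and close the polynomials describing $E$ under $\partial_y$. Thom's lemma [2, Chapter 5] states that a sign condition on a family of univariate polynomials closed under differentiation defines a connected set. Since $E_w$ is finite, each sign vector selects at most one of its points. By (QE), $E$ is therefore a computable disjoint union of $L^{O(1)}$ graphs of tame partial functions $\zeta(w)$.

Apply Lemma C.2 to $\{0,1\}\subset[0,1]$, and put Fejér's $\nu$-point rule on each interval. Call the composite rule $(t_j,\varpi_j)$. For each $j$ and each ordered pair $\zeta,\zeta'$ of the partial functions, consider
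$$
w\mapsto\varpi_j\,(\zeta'-\zeta)\,\chi\bigl(\zeta+t_j(\zeta'-\zeta),w\bigr).
$$
Set this function to zero unless $\zeta(w)<\zeta'(w)$ are consecutive points of $E_w$.

These $L^{O(1)}$ functions are tame. By Lemma C.2, applied on each rescaled gap, their sum differs negligibly from the integral. Approximate each as above and intersect the resulting families of intervals. This proves the claim.

We now construct functions $\phi_m(y,w)$ satisfying (6.1) on nested families of threshold intervals. Start with $\mathcal W$ and the terminal surrogate, which is tame in $(y,w)$. Suppose that $\phi_{m+1}$ has been built on $I\times J'$. Lemma 6.1 bounds it by $e^L$. By (4.2),
$$
\mathcal K\phi_{m+1}(x)=\phi_{m+1}(-L,w)+\sum_\ell b_\ell(x)\int_I\psi_\ell(y)\bigl(\phi_{m+1}(y,w)-\phi_{m+1}(-L,w)\bigr)\,dy .
$$
Replace $\psi_\ell$, $b_\ell\circ x_m$ and $\widehat r_m$ by their interpolants. Then use the claim to approximate the integrals and $\phi_{m+1}(-L,\cdot)$.

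We obtain $L^{O(1)}$ subintervals covering all but a fraction $\delta$ of $J'$. On each, and for each $\sigma$, we have a polynomial in $(y,\tau,w)$ within $\delta$ of $\widehat r_m+(\mathcal K\phi_{m+1})\circ x_m$. Let $\phi_m$ be the maximum of these polynomials over $\mathcal C$. It satisfies (6.1). The degrees are at most $n$ in each variable, so the size of its formula does not grow from one date to the next.

At $m=0$ there are $L^{O(M)}$ intervals, and they omit a set of length at most $M\delta\bar w$. Maximize $\phi_0(\lambda(W_0),w)$ over their union to within $\delta$, by the box-halving procedure of Section 5.2 in the variables $(\tau,w)$. By (6.2) and the Lipschitz continuity of $F$, the result satisfies $F(\widehat w)\ge\mathcal V-e^{O(M)}\delta$. ∎

## Appendix E. Proof of Theorem 7.1

We construct laws that the algorithm cannot distinguish. This is the standard route to quadrature lower bounds; see [17] for analytic integrands in one variable. Constants in this appendix may depend on all the fixed parameters.

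**Reference law.** Let $g_0$ be the convolution of the density $e^{-2|x|_1}$ with the centred Gaussian density of covariance $2\,\mathrm{Id}$. Its CF is bounded by $e^{-|\eta|^2}\le e\cdot e^{-|\eta|^\beta}$, and $\mu_i=4e/3<4$. Also $g_0(x)\ge ce^{-2|x|_1}$.

For this law, choose optimal holdings $a$ and an optimal threshold $w$. Lemma 3.1 gives $w>0$. We may take every $a_i>0$. This is automatic if $f>0$, and if $f=0$ the equal split is optimal by symmetry and concavity. Put $\Pi(x)=(w-a\cdot e^x)^+$. Under any density $g$, the objective of the pair $(a,w)$ is
$$
\mu\cdot a+\gamma w-\frac\gamma\alpha\int\Pi g.\tag{E.1}
$$

**A perturbation invisible to the queries.** Let $L\ge2$ be the least integer with $L^{d(1+1/\beta)}>2P+d+1$, and now put $\Lambda=L^{1/\beta}$. Let $\varphi$ be the Gaussian density with CF $e^{-L|\eta|^2/\Lambda^2}$. Its coordinate variances are at most $2$. Consider
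$$
\psi(x)=\sum_{j\in\mathbb Z^d\cap[0,L\Lambda]^d}c_j\,\varphi(x-j/\Lambda).
$$
There are more than $2P+d+1$ real coefficients. We can therefore choose them, with $\sum_jc_j^2=1$, so that $\int e^{z\cdot x}\psi(x)\,dx=0$ at $z=0$, at the $d$ unit vectors, and at all $P$ points queried for $g_0$.

These conditions also hold for every translate of $\psi$. Moreover, $|\psi(x)|\le e^{CL-2|x|_1}$.

**Some translate changes the objective.** Define
$$
D(t)=e^{\mathbf 1\cdot t}\int\Pi(x+t)\psi(x)\,dx .
$$
Every coordinate is bounded above on the support of $\Pi$, so $e^{\mathbf 1\cdot x}\Pi(x)\le Ce^{-|x|_1}$. It follows that
$$
|D(t)|\le e^{CL-|t|_1/2}.\tag{E.2}
$$
For $z=\mathbf 1+\mathrm i\eta$, Dirichlet's integral gives
$$
\int e^{\mathrm i\eta\cdot t}D(t)\,dt=
\frac{w^{1+\mathbf 1\cdot z}\prod_ia_i^{-z_i}\Gamma(z_i)}{\Gamma(2+\mathbf 1\cdot z)}\cdot
e^{L\sum_iz_i^2/\Lambda^2}\cdot\sum_jc_je^{-z\cdot j/\Lambda}.
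$$

Restrict $\eta$ to $[0,2\pi\Lambda]^d$. Since all $\eta_i\ge0$, the exponential terms in Stirling's formula cancel, and the first factor has modulus at least $L^{-C}$. The second has modulus at least $e^{-CL}$. By Parseval's identity, the mean square of the third over this cube is
$$
\sum_jc_j^2e^{-2\,\mathbf 1\cdot j/\Lambda}\ge e^{-2dL}.
$$
Hence $\|D\|_{L_1}\ge e^{-CL}$. Together with (E.2), this gives a point $t$ with $|t|_1\le CL$ and
$$
\Bigl|\int\Pi(x)\psi(x-t)\,dx\Bigr|\ge e^{-CL}.
$$

**Conclusion.** Let $h=e^{-C_1L}\psi(\cdot-t)$ with $C_1$ large. Then $|h|\le g_0$. Since $|\eta|^\beta\le L+L|\eta|^2/\Lambda^2$, the Fourier transform of $h$ is bounded by $e^{-|\eta|^\beta}$.

Thus $g_0\pm h$ are densities in $\mathcal G$, with the same mean returns as $g_0$. They give the same answers to all queries, so the algorithm returns the same number for all three laws. By (E.1), one of $g_0\pm h$ has an optimal value exceeding that of $g_0$ by at least $e^{-CL}$. The error on one of these laws is at least half this amount. Since $L\le CP^{\beta/(d(\beta+1))}$, the theorem follows. ∎

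## Appendix F. Proof of Proposition 7.2

By Lemma 4.1, $a\cdot R$ has density at most $C|a|_1^{1/2}w^{-3/2}$ at $w>0$. This extends to holdings with zero entries by weak limits. So on any interval $J=[w_-,\bar w]$ with $w_->0$, the density of $W_M$ is bounded uniformly over policies.

The second derivative of $\mathcal J(\mathcal U,\cdot)$ is $-\gamma/\alpha$ times this density. Taking the supremum over policies shows that $F(w)+C'w^2$ is convex on $J$.

For small $w_-$, Lemma 3.1 shows that $F$ has an interior maximum on $J$ exceeding both endpoint values. Thus $F$ is not convex on $J$. The singular part of the measure $F''$ is nonnegative, so its absolutely continuous part has negative density on a set of positive measure.

Second symmetric difference quotients converge to that density almost everywhere. Hence there are $c',h_0>0$ and a set $E$ of measure $|E|>0$, at distance at least $h_0$ from the endpoints of $J$, such that
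$$
F(w+h)+F(w-h)-2F(w)\le-c'h^2\qquad(w\in E,\ 0<h\le h_0).
$$

Take $h=\min\{h_0,|E|/3\}/N$. Some $w\in E$ is farther than $h$ from every node $W^{(j)}$. All terminal values are affine in the threshold on $[w-h,w+h]$. The permitted operations preserve convexity, so the second difference of $\widetilde F$ there is nonnegative. Therefore $4\sup_{\mathcal W}|\widetilde F-F|\ge c'h^2$. ∎

## References

[1] G. Barles and P. E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Anal., 4 (1991).

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] D. Belomestny and J. Schoenmakers, *Weighted mesh algorithms for general Markov decision processes: Convergence and tractability*, arXiv:2407.00388, 2024.

[4] C. Chen and D.-M. Dang, *Convergence of neural network policies for risk–reward optimization*, arXiv:2603.06563, 2026.

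[5] D.-M. Dang and H. Zhou, *Monotone 2D integration scheme for mean–CVaR optimization via Fourier-trained transition kernels*, arXiv:2603.26291, 2026.

[6] P. J. Davis, *A construction of nonnegative approximate quadratures*, Math. Comp., 21 (1967).

[7] L. Feng and X. Lin, *Pricing Bermudan options in Lévy process models*, SIAM J. Financial Math., 4 (2013).

[8] L. Feng and V. Linetsky, *Pricing discretely monitored barrier options and defaultable bonds in Lévy process models: A fast Hilbert transform approach*, Math. Finance, 18 (2008).

[9] P. A. Forsyth and G. Labahn, *ε-monotone Fourier methods for optimal stochastic control in finance*, J. Comput. Finance, 22 (2019).

[10] N. Halman and G. Nannicini, *Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states*, SIAM J. Optim., 29 (2019).

[11] T. R. Hurd and Z. Zhou, *A Fourier transform method for spread option pricing*, SIAM J. Financial Math., 1 (2010).

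[12] A. Kawamura, N. Th. Müller, C. Rösnick, and M. Ziegler, *Parameterized uniform complexity in numerics: From smooth to analytic, from NP-hard to polytime*, arXiv:1211.4974, 2012.

[13] M. Konečný and E. Neumann, *Representations and evaluation strategies for feasibly approximable functions*, arXiv:1710.03702, 2017.

[14] C. W. Miller and I. Yang, *Optimal control of conditional value-at-risk in continuous time*, SIAM J. Control Optim., 55 (2017).

[15] J. Renegar, *On the computational complexity and geometry of the first-order theory of the reals, Parts I–III*, J. Symbolic Comput., 13 (1992).

[16] R. T. Rockafellar and S. Uryasev, *Optimization of conditional value-at-risk*, J. Risk, 2 (2000).

[17] M. Sugihara, *Optimality of the double exponential formula: Functional analysis approach*, Numer. Math., 75 (1997).

[18] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

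[19] Y. Yomdin, *Smooth parametrizations in dynamics, analysis, diophantine and computational geometry*, arXiv:1406.1719, 2014.

[20] H. Zhang and D.-M. Dang, *A monotone numerical integration method for mean-variance portfolio optimization under jump-diffusion models*, Math. Comput. Simulation, 219 (2024).
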